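# Nonstationary limit points of the ghost penalty method: Two examples and a convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ghost penalty method of Facchinei, Kungurtsev, Lampariello and Scutari is an SQP-type scheme for inequality constrained problems over a closed convex set $K$. With diminishing stepsizes, every bounded run has at least one generalized stationary limit point. We show that "at least one" cannot be replaced by "every", however the stepsizes in $(0,1]$ are chosen. We use the classical subproblem, with linearized constraints and a multiple of the identity as Hessian. For any fixed values of its parameters, we construct a polynomial problem in four variables, with one constraint and a compact semialgebraic $K$. From an open set of starting points, every sequence of stepsizes in $(0,1]$ produces a nonstationary limit point. A second example, with $C^\infty$ data on a box, defeats every diminishing rule with values in $(0,1)$. In contrast, if $K$ is polyhedral, the data are semialgebraic or analytic, and the stepsizes diminish, then all limit points of bounded runs are generalized stationary, without any constraint qualification.

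## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f$ and $g=(g_1,\dots,g_m)$ have locally Lipschitz gradients near $K$. For the problem

$$\text{minimize } f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\in K,\tag{P}$$

Facchinei, Kungurtsev, Lampariello and Scutari [12] study the iteration

$$x^{\nu+1}=x^\nu+\gamma^\nu d(x^\nu),\qquad \gamma^\nu\in(0,1].\tag{1}$$

The direction $d(x)$ solves a Sequential Quadratic Programming (SQP)-type subproblem, in which the constraints $g$ are approximated and relaxed as in [7, 8], while $K$ is kept exactly. A "ghost" penalty function drives their analysis but is absent from the iteration. The scheme is a Diminishing Stepsize Method (DSM) when

$$\gamma^\nu\to0,\qquad \sum_\nu\gamma^\nu=\infty.\tag{2}$$

Theorem 1 of [12] states that a bounded DSM sequence has *at least one* generalized stationary limit point, that is, a KKT, Fritz-John or infeasible stationary point. It reaches all limit points only under further assumptions, among them a constraint qualification at every limit point. The introduction of [12] announces the stronger conclusion without these assumptions. The difference matters in practice, since the weaker conclusion allows arbitrarily late iterates to be far from stationary.

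We determine how far the theorem can be strengthened for the classical quadratic/linear subproblem. In (a) and (b), the Hessian is a multiple of the identity, and the parameters of the subproblem are arbitrary but fixed in advance.

(a) There are a polynomial problem with one constraint and an open set of starting points such that, for **every** sequence of stepsizes in $(0,1]$, some limit point is not generalized stationary (Theorem 1). The set $K$ is the product of a rectangle and a region bounded by a parabola and a line.

(b) There is a $C^\infty$ problem on a box for which every diminishing rule with values in $(0,1)$ fails, from a set of starting points filling half the box (Theorem 2). The limit points include both the global minimizer and a regular point that is not KKT.

(c) If $K$ is polyhedral and the data are semialgebraic or analytic, every limit point of a bounded DSM sequence is generalized stationary (Theorem 3).

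Thus the formal statement in [12] stands, while the stronger reading is false. By (c), the curved boundary in (a) and the lack of analyticity in (b) are both needed. Result (a) also applies to constant stepsizes and to any line search with steps in $(0,1]$.

Later work on the method leaves the question open. The extension in [13] to composite objectives and equality constraints again concerns subsequential convergence. The stochastic analysis in [9] reaches all limit points, but assumes a constraint qualification and a Sard-type condition. A similar gap appears for line-search SQP: when the regularity condition in [16] fails, one obtains only the existence of a degenerate or infeasible stationary limit point. The convergence theory for semialgebraic SQP methods in [6] also assumes a qualification condition.

The closest counterexamples we know are those of Wächter and Biegler [19] and Leyffer [15], in which interior-point iterations stall at a nonstationary point. The directions in (1) were designed to prevent stalling, and for DSMs our examples fail by recurrence instead. In the nonconvergence examples of [1, 18], all limit points are stationary. Nonstationary limit points do occur for the subgradient method on a pathological nonsmooth function [17], but not for bounded runs of the gradient method with stepsizes (2) [4, Section 1.2]. The proof of (c) uses a known level-crossing argument [3, 9, 10] and a quantitative form of the complementary approximate KKT conditions of [2].

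Section 2 collects definitions and known facts. Sections 3 and 4 contain the two examples, and Section 5 proves the convergence theorem.

## 2. Stationarity and the Direction Finding Subproblem

Write $v(x)\triangleq\max_i g_i(x)_+$ for the constraint violation.

**Definition 1.** The extended Mangasarian-Fromovitz Constraint Qualification (eMFCQ) holds at $x\in K$ if some $y\in K$ satisfies $\nabla g_i(x)^T(y-x)<0$ for all $i$ with $g_i(x)=v(x)$. A point $x\in K$ is

- a KKT point if it is feasible and $0\in\nabla f(x)+\nabla g(x)\xi+N_K(x)$ for some $\xi\ge0$ with $\xi^Tg(x)=0$;
- a Fritz-John point if it is feasible and the eMFCQ fails;
- an External Stationary (ES) point if it is infeasible and the eMFCQ fails.

In each of these cases $x$ is *generalized stationary*. Otherwise it is *nonstationary*.

These notions are equivalent to those in [12, Section 2]. Fix $\lambda\in(0,1)$ and $0<\rho<\beta$, and set

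$$q(x)\triangleq\min\Big\{\max_i\big(g_i(x)+\nabla g_i(x)^Td\big)_+ : \|d\|_\infty\le\rho,\ d\in K-x\Big\},$$

$$\kappa(x)\triangleq(1-\lambda)v(x)+\lambda q(x),\qquad \theta(x)\triangleq v(x)-\kappa(x).$$

Let $H(x)$ be continuous and symmetric, with $H(x)\succeq cI$ for some $c>0$. The direction $d(x)$ is the unique solution of

$$\begin{array}{ll}\text{minimize}& \tilde f(d;x)\triangleq\nabla f(x)^Td+\frac12d^TH(x)d\\ \text{s.t.}& g_i(x)+\nabla g_i(x)^Td\le\kappa(x)\ \ \forall i,\qquad \|d\|_\infty\le\beta,\qquad d\in K-x.\end{array}\tag{P$_x$}$$

If $\theta(x)>0$, then $q(x)<\kappa(x)$, so the linearized constraints satisfy Slater's condition and admit multipliers.

**Proposition 1** ([12, Propositions 3 and 4, Theorem 1]).

1. *The function $\theta$ is nonnegative and continuous on $K$. It vanishes exactly where $0\in\partial v(x)+N_K(x)$, that is, at feasible points and ES points.*
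2. *The map $d$ is continuous relative to $K$ at every point where the eMFCQ holds.*
3. *A bounded sequence of nonstationary points generated by (1) and (2) has a generalized stationary limit point.*

The algorithm in [12] stops at a generalized stationary iterate. This never happens in our examples, and we consider only infinite sequences.

**Remark 1.** Suppose $H=I$. Replace $(f,g,K)$ by $(cR^2f(\cdot/R),\,g(\cdot/R),\,RK)$ and $(H,\rho,\beta)$ by $(cI,R\rho,R\beta)$. This multiplies all directions and iterates by $R$ and preserves Definition 1. In building examples for $H=cI$, we may therefore take $c=1$ and multiply $\rho$ and $\beta$ by any common positive factor.

We call (P) *tame* if $K$ is semialgebraic and $f,g$ are semialgebraic or real analytic near $K$. The restrictions of $f$, $g$ and their gradients to a compact semialgebraic subset of $K$ are then globally subanalytic, or *definable* for short [11]. The next two lemmas follow standard lines.

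**Lemma 1.** *Let $\{x^\nu\}$ be a bounded DSM sequence and let $V$ be continuous on $K$.*

1. *Suppose that all but finitely many real numbers have a neighborhood $J$ such that $V(x^{\nu+1})\le V(x^\nu)$ for all large $\nu$ with $V(x^\nu)\in J$. Then $V(x^\nu)$ converges.*
2. *Suppose that $V(x^\nu)$ converges and that, for some $c'>0$, we have $V(x^{\nu+1})\le V(x^\nu)-c'\gamma^\nu$ for all large $\nu$ with $x^\nu$ in a fixed neighborhood of $\hat x$. Then $\hat x$ is not a limit point.*

*Proof.* The increments of $V(x^\nu)$ tend to zero. If the sequence did not converge, it would cross every level between its lower and upper limits upward infinitely often, by vanishing increments. This proves the first claim.

For the second, recall that $\|x^{\nu+1}-x^\nu\|_\infty\le\beta\gamma^\nu$. After each visit close to $\hat x$, the stepsizes taken inside the neighborhood add up to at least a fixed positive amount. Each late visit thus lowers $V$ by a fixed amount, so there are only finitely many. ∎

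**Lemma 2.** *If (P) is tame and $\{x^\nu\}$ is a bounded DSM sequence, then $v(x^\nu)$ converges and $\theta$ vanishes at every limit point.*

*Proof.* Let $B$ be the intersection of $K$ with a box containing the iterates. The descent lemma and the constraints of (P$_x$) give
$$v(x^{\nu+1})\le v(x^\nu)-\gamma^\nu\theta(x^\nu)+C(\gamma^\nu)^2 .$$
A lower semicontinuous definable function has finitely many Clarke critical values [5]. Applied to $v$ plus the indicator of $B$, this shows that $v$ takes finitely many values on $\{x\in B:\theta(x)=0\}$. Near any other level of $v$, the function $\theta$ is bounded away from zero on $B$. Both parts of Lemma 1 now apply with $V=v$. ∎

## 3. A Polynomial Example

**Theorem 1.** *Let $H=cI$, and let $c>0$, $\lambda\in(0,1)$ and $0<\rho<\beta$ be given. There are polynomials $f$ and $g$ on $\mathbb R^4$, of degrees eight and three, a compact convex semialgebraic set $K$, and a set $\Omega\subset K$ with nonempty interior such that the following hold for every $x^0\in\Omega$.*

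1. *For every choice of stepsizes $\gamma^\nu\in(0,1]$, all iterates of (1) are nonstationary, and so is at least one limit point.*
2. *If (2) holds, all limit points are feasible, and uncountably many of them satisfy the eMFCQ but are not KKT points.*

### 3.1. The problem

Take $H=I$ and put
$$\varepsilon\triangleq\frac{1-\lambda}4,\qquad a\triangleq\frac{4000}{\lambda\rho}.$$
By Remark 1, we may take $\beta$ as small as we wish, with $\rho/\beta$ fixed. In particular, we assume
$$\beta\le\varepsilon,\qquad 73a\beta^2\le\varepsilon^3 .\tag{3}$$
Note that $1/a<\beta$. Once $\beta$ is fixed, we choose $\delta>0$ small enough in terms of $\lambda,\rho,\beta$. Only finitely many smallness conditions are imposed on each.

With $x=(u,s,w,t)$, define
$$h(u)\triangleq2+3u-u^2,\qquad Q(u,s)\triangleq s^2h(u)-u,\qquad \varphi(u,s)\triangleq-(2u-1)^2-Q(u,s)^2 .$$
The problem is
$$\begin{aligned}f(x)&\triangleq a\varphi(u,s)+(t-w^2)+(1-s)w^3,\\ g(x)&\triangleq s^2w+(1+u)w^2+au(t-w^2),\\ K&\triangleq[0,3]\times[0,1]\times\{(w,t):w^2\le t\le1\},\end{aligned}\tag{4}$$
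and the set of starting points is
$$\Omega\triangleq\{x\in K:\ \varphi(u,s)\le-\tfrac1{10},\ \ w>0,\ \ t\le\delta w\}.$$
This set has nonempty interior. On it we have $w\le\delta$, $t\le\delta^2$ and $2\le h(u)\le17/4$.

The idea is as follows. When $s^2\ll w$, the constraint is nearly degenerate. Reducing $w$ then does little to reduce its linearization, because the parabola in $K$ adds a cost $au\,d_w^2$. The reduction demanded by $\kappa$ must come from $u$, which is driven toward zero even when this raises $f$. Near $u=0$ the cost disappears and $s$ moves away from zero, into a region of regular nonstationary points.

**Lemma 3.** *A point in the closure of $\Omega$ is feasible if and only if $w=0$. It is generalized stationary if and only if $s=w=0$.*

*Proof.* On the closure, $g\ge w^2$, and $w=0$ implies $t=0$. This gives the first claim.

If $d_u=d_s=0$ and $t+d_t=(w+d_w)^2$, then
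$$\nabla g^Td=\big(s^2+2(1+u)w\big)d_w+au\big(d_w^2-(t-w^2)\big).$$
This is negative for small $d_w<0$ unless $s=w=0$. If $s=w=0$, then $\nabla g=(0,0,0,au)$ and the eMFCQ fails.

It remains to exclude KKT points with $w=0$ and $s>0$. There $\partial_ug=\partial_sg=0$, so $(u,s)$ would be stationary for minimizing $\varphi$ on $[0,3]\times[0,1]$. We have $\partial_s\varphi=-4sQh$.

If $s=1$, stationarity requires $Q\ge0$, hence $u<3$, hence $\partial_u\varphi\ge0$. But
$$\partial_u\varphi(u,1)=-4\big(1+u(u-1)(u-2)\big)<0 .$$
If $0<s<1$, it requires $Q=0$, hence $0<u<3$, hence $\partial_u\varphi=-4(2u-1)=0$. Then $\varphi=0$, which is impossible on the closure of $\Omega$. ∎

### 3.2. Main properties of the direction

For $x\in\Omega$ and $d=d(x)$, we use the notation
$$r\triangleq\frac{s^2}w,\qquad E\triangleq\frac{t-w^2}{w^2},\qquad \sigma\triangleq-\frac{d_w}w,\qquad w'\triangleq w+d_w .$$
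Thus $g/w^2=r+1+u+auE$. Let $\Pi_u$ and $\Pi_s$ denote the projections onto $[-\beta,\beta]\cap[-u,3-u]$ and $[-\beta,\beta]\cap[-s,1-s]$.

**Lemma 4.** *Let $x\in\Omega$. Then $t+d_t=(w')^2$, and for some $\xi\ge0$,*
$$d_u=\Pi_u\big(-a\,\partial_u\varphi-\xi w^2(1+aE)\big),\qquad d_s=\Pi_s\big(4asQh+w^3-2\xi sw\big),\tag{5}$$
$$\xi\,[\,r+2(1+u)-2au\sigma\,]=3\sigma-3(1-s)w-2(1-\sigma)d_t,\tag{6}$$
$$\frac{g+\nabla g^Td}{w^2}=\Gamma(\sigma)\triangleq r(1-\sigma)+(1+u)(1-2\sigma)+au\sigma^2+\frac{2s}wd_s+(1+aE)d_u .\tag{7}$$
*Moreover:*

*(i) if $s\le1/a$ and $u\le1/3$, then $d_u=-\min\{u,\beta\}$;*

*(ii) if $s\le1/a\le u$, then $d_s\le-s+w^3$;*

*(iii) if $\sigma>2\delta$, then $\xi>0$ and $2au\sigma<r+2(1+u)$;*

*(iv) $-\delta^2\le\sigma\le1-\varepsilon$, $\ d_t\le0$, and $0<w'\le\delta$.*

*Proof.* Remove the constraints $|d_w|\le\beta$, $|d_t|\le\beta$ and $t+d_t\le1$ from (P$_x$), keeping $\kappa(x)$ unchanged. We prove the lemma for the solution of this relaxed problem. By (iv), that solution satisfies the removed constraints, so it equals $d(x)$.

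Lemma 3 gives $\theta(x)>0$, so the linearized constraint has a multiplier $\xi$. The Lagrangian separates in $d_u$, $d_s$ and $(d_w,d_t)$. The first two parts give (5). The third is
$$(1+\xi au)(d_t-2wd_w)+\big[3(1-s)w^2+\xi(s^2+2(1+u)w)\big]d_w+\tfrac12(d_w^2+d_t^2),$$
to be minimized over $t+d_t\ge(w')^2$. It increases with $d_t$, because $d_t\ge-t>-1$. Hence $t+d_t=(w')^2$, or equivalently
$$d_t-2wd_w=d_w^2-Ew^2 .$$
This identity gives (7). Substituting it and differentiating in $d_w$ gives (6).

(i) Here $\partial_u\varphi=4-10u+2s^2(h+uh'-s^2hh')\ge2/3$, and the claim follows from (5).

(ii) Here $Q\le-u/2$, so $4aQh\le-1$. Since $s\le\beta$, the claim follows from (5).

(iii) If $0\le\sigma\le1$, then $d_t\le0$. In every case $d_t\ge-\delta^2$. So for $\sigma>2\delta$, the right side of (6) is at least $(3-2\delta^2)\sigma-3\delta>0$.

(iv) If $\sigma<0$, the left side of (6) is nonnegative. This forces $d_t<0$ and $3|\sigma|\le2(1+|\sigma|)\delta^2$, so $\sigma\ge-\delta^2$. It remains to prove $\sigma\le\bar\sigma\triangleq1-\varepsilon$, since then $d_t\le0$ and $0<w'\le\sqrt t\le\delta$.

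Suppose that $\sigma>\bar\sigma$. By (iii), the linearized constraint is active, and $\Gamma$ is strictly decreasing on $[\bar\sigma,\sigma]$ when $d_u,d_s$ are held fixed. Since $\kappa\ge(1-\lambda)g$,
$$\Gamma(\bar\sigma)>4\varepsilon(r+1+u+auE).\tag{8}$$
Also, $4Qh\le73s^2$, and (3) gives $\min\{\beta,73as^3\}\le(73a\beta^2)^{1/3}s\le\varepsilon s$. Hence $d_s\le\varepsilon s+w^3$, and
$$\frac{2s}wd_s\le2\varepsilon r+2\delta^2 .$$
We distinguish three cases.

(I) Let $s>1/a$. Then $r\ge1/(a^2\delta)$ and $E\le\delta/w\le a^2\delta r$. For small $\delta$,
$$\Gamma(\bar\sigma)\le3\varepsilon r+3a+2\delta^2+\beta+a^3\beta\delta r\le4\varepsilon r .$$

(II) Let $s\le1/a$ and $u\le1/a$. Then $d_u\le0$ by (i), and $au\le1+u$. Hence
$$\Gamma(\bar\sigma)\le3\varepsilon r+(1+u)\varepsilon^2+2\delta^2\le4\varepsilon(r+1+u).$$

(III) Let $s\le1/a<u$. By (ii), $2sd_s/w\le-2r+2\delta^2$. By (iii), $au\bar\sigma^2\le\bar\sigma(r/2+1+u)$. By (i) and $\beta\le\varepsilon$, we have $d_u\le3\varepsilon u$. Hence
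$$\Gamma(\bar\sigma)\le(1+u)\varepsilon+2\delta^2+3\varepsilon u(1+aE)\le4\varepsilon(1+u+auE).$$

Each case contradicts (8). ∎

**Lemma 5.** *If $x\in\Omega$ and $\gamma\in(0,1]$, then $x+\gamma d(x)\in\Omega$.*

*Proof.* The convex set $\{(w,t):w>0,\ w^2\le t\le\delta w\}$ contains $(w',(w')^2)$ by Lemma 4(iv). So only the condition on $\varphi$ needs checking. If $\varphi\le-1/6$, it holds after the step because $\beta$ is small.

Otherwise $(u,s)$ lies in the compact set $S\triangleq\{-1/6\le\varphi\le-1/10\}$. On the boundary of the rectangle $\varphi\le-1/5$, and the proof of Lemma 3 shows that $\nabla\varphi\ne0$ on $S$. Thus an absolute constant $c_0>0$ bounds from below, on $S$, both $\|\nabla\varphi\|_\infty$ and the distance to the boundary. We take $\beta\le c_0$.

Since $r\ge c_0^2/\delta$, relation (6) gives $\xi\le1$ for small $\delta$. By (5), the pair $(d_u,d_s)$ then differs by $O(a\delta)$ from the projection of $-a\nabla\varphi$ onto $[-\beta,\beta]^2$. Therefore $\nabla\varphi^T(d_u,d_s)\le-c_0\beta/2$. With $L$ a Lipschitz constant of $\nabla\varphi$ on the rectangle, the step changes $\varphi$ by at most $-\gamma c_0\beta/2+L\gamma^2\beta^2$. This is negative for small $\beta$. ∎

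### 3.3. Proof of Theorem 1

By Lemmas 3 and 5, all iterates lie in $\Omega$ and are nonstationary. We omit the index $\nu$ when possible and mark the next iterate by $+$.

Suppose that all limit points are generalized stationary. By Lemma 3, $s\to0$ and $w\to0$. Since $w^+\ge(1-(1-\varepsilon)\gamma)w$, this forces $\sum\gamma^\nu=\infty$. After discarding finitely many iterates, we have $s\le1/a$ throughout. There are two cases.

(I) Suppose that $u\le1/3$ at some iteration. By Lemma 4(i), $u$ does not increase from then on, and eventually $u^+=(1-\gamma)u$. Hence $u\to0$ and $\sum\gamma u<\infty$.

Once $2au\le1$, the bracket in (6) is at least one, so
$$0\le\xi w\le-3d_w-2w'd_t\le-3d_w-d_t .$$
It follows that $\xi w\to0$ and, by telescoping, $\sum\gamma\xi w<\infty$.

Put $\pi\triangleq17au+2\xi w$, so that $\pi\to0$ and $\sum\gamma\pi<\infty$. Since $Q\ge-u$, relation (5) gives
$$d_s\ge\min\{\beta,\,w^3-\pi s\}>-\pi s .$$
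Thus $s^+>(1-\gamma\pi)s$ for all large $\nu$. So $s$ is eventually positive and bounded away from zero, a contradiction.

(II) Suppose that $u>1/3$ at every iteration. By Lemma 4(ii),
$$s^+\le(1-\gamma)s+\gamma w^3,\qquad w^+=(1-\gamma)w+\gamma w',\qquad w'\ge\varepsilon w\ge w^3 .$$
Hence $s^+/w^+\le\max\{s/w,1\}$. The ratio $s/w$ is bounded, so $r\to0$. Once $r\le1$, parts (iii) and (iv) of Lemma 4 give $|\sigma|\le\omega\triangleq14/a$.

Since $t+d_t=(w')^2$, a direct computation gives
$$E^+=\frac{(1-\gamma)(E+\gamma\sigma^2)}{(1-\gamma\sigma)^2}\le\frac{(1-\gamma)E+\gamma\omega^2}{1-\gamma/2}.$$
Therefore $E^+-2\omega^2\le(1-\gamma/2)(E-2\omega^2)_+$. Eventually $E\le3\omega^2$, so that $aE\le1$ and $auE\le1764/a$.

The vector $(-\rho,0,0,0)$ is admissible in the definition of $q$. Thus $q\le g-\rho w^2$ and $\kappa\le g-\lambda\rho w^2$. By (7) and $d_s\ge-s$, the linearized constraint implies, for large $\nu$,
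$$(1+aE)d_u\le-\lambda\rho+\sigma\big(r+2(1+u)\big)+2r+auE\le-\lambda\rho+\frac{1890}a+2r\le-\frac{\lambda\rho}2 .$$
So $d_u\le-\lambda\rho/4$ eventually. Since $\sum\gamma^\nu=\infty$, this contradicts $u>1/3$. The first assertion is proved.

Now assume (2). By Lemmas 2 and 3, every limit point is feasible. The limit set is connected, because the steps tend to zero. It contains a point with $s>0$ by the first assertion, and a point with $s=0$ by Proposition 1. It therefore contains points with every intermediate value of $s$, and Lemma 3 completes the proof. ∎

**Remark 2.** The first assertion covers stepsizes chosen with any amount of information. In particular, it covers merit-function and filter line searches along $d(x^\nu)$ with steps in $(0,1]$. It does not cover methods that change the direction, for example by second-order corrections or by varying $H$. Nor does it conflict with the complexity bounds in [12], which count the iterations needed to find one approximately stationary point.

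## 4. A Smooth Example on a Box

We now show that DSMs can fail on a box if one constraint is smooth but not analytic.

Let $T_k\triangleq2^{3^k}$. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\psi(z)\triangleq\sum_{k\ge0}e^{-T_k^2}\chi(T_k^3z),\qquad b(s)\triangleq\begin{cases}e^{-1/(s-1/2)}&s>1/2,\\0&s\le1/2.\end{cases}$$
The series and all its derivatives converge uniformly. So $\psi$ is $C^\infty$ and nondecreasing, with $\psi(0)=0$ and $\psi\le1$. On $I_k\triangleq[2/T_k^3,\,1/T_k]$ it equals a constant $\psi_k\in[e^{-T_k^2},2e^{-T_k^2}]$. The function $b$ is $C^\infty$, and it is convex on $[0,1]$.

With $x=(u,s,y,z)$, consider
$$\begin{array}{ll}\text{minimize}&-3u+s(u-\frac12)-y+\frac13z^3\\ \text{s.t.}&g_1(x)\triangleq\psi(z)u-b(s)\le0,\qquad g_2(x)\triangleq y\le0,\\ &x\in K\triangleq[0,1]^2\times[-1,1]\times[0,1].\end{array}\tag{9}$$
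Its unique global minimizer is $x^*=(1,0,0,0)$.

**Theorem 2.** *Let $H=I$, $\lambda\in(0,1)$ and $2\le\rho<\beta$. Apply (1) to (9), from any $x^0\in K$ with $y^0>0$ and $z^0>0$, with any stepsizes $\gamma^\nu\in(0,1)$ satisfying (2). Then all iterates are nonstationary. The limit points include $x^*$, and also a feasible point that is not KKT although its active constraint gradients, bounds included, are linearly independent.*

By Remark 1, a rescaled copy of (9) serves for any $H=cI$ and any $0<\rho<\beta$.

*Proof.* The bounds involving $\rho$ and $\beta$ are redundant. The choice $d=(-u,0,-y,0)$ shows that $q=0$. Hence $\kappa=(1-\lambda)v\le1$, and there are no ES points.

At a point with $y>0$, let $\xi\ge0$ be a multiplier of the first linearized constraint. Writing $\Pi$ for the projection onto the relevant interval of $K-x$, we have
$$d_u=\Pi(3-s-\xi\psi),\quad d_s=\Pi(\tfrac12-u+\xi b'),\quad d_y=\kappa-y,\quad d_z=\Pi(-z^2-\xi\psi'u).\tag{10}$$
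Thus $y^+\ge(1-\lambda\gamma)y$, so all iterates are infeasible and nonstationary. Put $\tau=\tau^\nu\triangleq\sum_{j<\nu}\gamma^j$ and $\lambda'\triangleq(1+\lambda)/2$. Since $\gamma^\nu\to0$, there is $C>0$ with
$$\kappa\ge(1-\lambda)y\ge Ce^{-\lambda'\tau}\quad\text{at every iteration.}\tag{11}$$
Also $-z\le d_z\le-z^2$, so $z$ stays positive and $1/z\ge\tau$.

Fix a large $k$ and write $T=T_k$. All stepsizes considered below are then at most $1/8$. The first iterate with $z\le1/T$ has $z\ge1/(2T)$. While $z\in I_k$, we have $d_z=-z^2$, so $1/z$ grows by at most $2\gamma$ per step. Consequently $z\in I_k$ whenever $T\le\tau\le T^3/8$. In this range, the convexity of $b$ and the monotonicity of $\psi$ give
$$v^+\le(1-\gamma)v+\gamma\kappa=(1-\lambda\gamma)v,\qquad\text{so}\qquad v\le e^{-\lambda(\tau-T-1)}.\tag{12}$$

(I) *The iterates approach $x^*$.* Let $T\le\tau\le T^2$. By (11), $\kappa\ge2\psi_k$. If $\xi>0$, the first linearized constraint is active, so $-b'd_s\ge b+\kappa/2$. This implies
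$$d_s<0,\qquad b'\ge\kappa/2\ge\psi_k,\qquad d_s\le-b/b'=-(s-\tfrac12)^2 .\tag{13}$$
By (10), $d_s<0$ requires $\xi b'<1/2$, and hence $\xi\psi_k<1/2$. So $d_u=1-u$ whether or not $\xi$ vanishes, and $1-u\le e^{-(\tau-T-1)}$.

For $T+3\le\tau\le T^2$ we thus have $u\ge3/4$, and $\xi=0$ implies $d_s\le-\min\{s,1/4\}$. Together with (13), this shows that $s$ is nonincreasing and that $d_s\le-(s-\frac12)^2$ whenever $s>1/2$. For $T^2/2\le\tau\le T^2$, it follows that $s-\frac12\le1/(\tau-T-4)$. By (11), for large $k$,
$$b'(s)\le\tau^2e^{T+4-\tau}<\kappa/2 .$$
By (13), $\xi=0$ in this range, so $d_s\le-s/4$.

Let $\nu_0$ be the last index with $\tau\le T^2$. These estimates and (12) show that $x^{\nu_0}\to x^*$ as $k\to\infty$.

(II) *The iterates leave again.* Put $V\triangleq\kappa/\psi_k$. While $s\le1/2$ and $z\in I_k$, we have $d_s=\Pi(\frac12-u)$ and $d_u\le V-u$, with equality if $d_u<0$.

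Let $\nu_1$ be the first index after $\nu_0$ with $u<1/2$. Until then $s$ does not increase, so $s\le1/4$ and $\psi_ku\le v$. By (12), $\nu_1$ exists and $\tau^{\nu_1}=O(T^2)$. The preceding step had $d_u<0$, so $V<1/2$ there. Therefore, from $\nu_1$ on and while $s\le1/2$,
$$V\le\tfrac12e^{-\lambda(\tau-\tau^{\nu_1})},\qquad \tfrac12-u^+\ge(1-\gamma)(\tfrac12-u)+\gamma(\tfrac12-V).$$
In particular, $u<1/2$. Apply the second inequality from the first index with $\tau-\tau^{\nu_1}\ge1/8$. Once $\tau-\tau^{\nu_1}\ge1/2$, it gives
$$\tfrac12-u\ge2\eta,\qquad\text{where }\ \eta\triangleq\tfrac14(1-e^{-\lambda/8})(1-e^{-1/4}).$$
This holds up to and including the first index $\nu_2>\nu_1$ with $s>1/2$. Before that index, $d_s=\frac12-u\in(0,\frac12]$. So $\nu_2$ exists, and $1/2\le\tau^{\nu_2}-\tau^{\nu_1}\le1+1/\eta$.

Since $d_u\le1$, we have $u\le\frac12-\eta$ whenever $0\le\tau-\tau^{\nu_2}\le\eta$. At these iterations, (10) gives $d_s\ge\min\{1-s,\eta\}$. Hence $s$ reaches a value of at least $\frac12+\eta^2$. All this happens with $\tau=O(T^2)$, within the range of (12).

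As $\eta$ does not depend on $k$, there is a limit point with $s\ge\frac12+\eta^2$ and $y=z=0$. There $g_1<0$, and the active constraints are bounds on distinct variables. The KKT conditions would force $u=1$, because $\partial_uf<0$, and then $s=0$, because $\partial_sf=1/2$. So this limit point is not KKT. ∎

## 5. Convergence of DSMs on Polyhedra

The first example is tame and the second has a polyhedral $K$. For DSMs based on (P$_x$), no example can have both properties.

We use the following standard facts [11]. Definability is preserved by first-order constructions, and definable families of nonempty sets have definable selections. Each member of a definable family of functions of one variable is piecewise $C^1$ and monotone, with a uniform bound on the number of pieces. Finally, a bounded definable function $\phi$ on $(0,t_0)$ either vanishes near $0$, or satisfies, as $t\downarrow0$,
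$$\phi(t)=(A+o(1))t^k,\qquad t\phi'(t)=(k+o(1))\phi(t),\qquad A\ne0,\ k\ge0.\tag{14}$$

Throughout this section, (P) is tame and $K=\{x:\ell(x)\le0\}$ with $\ell$ affine. We put $G\triangleq(g,\ell)$ and $\vartheta\triangleq(1-\lambda)/2$, and let $B$ be the intersection of $K$ with a box.

**Lemma 6.** *There is $\alpha\in(0,1]$ such that every $x\in B$ with $v(x)>0$ small enough admits $\hat d\in K-x$ with*
$$\|\hat d\|\le v(x)^\alpha,\qquad g_i(x)+\nabla g_i(x)^T\hat d\le\vartheta v(x)\quad\forall i .$$

*Proof.* Let $R(x)$ be the infimum of $\|d\|$ over all $d\in K-x$ satisfying the second condition, truncated at one. The supremum of $R$ over $\{x\in B:v(x)=t\}$, taken as zero if this set is empty, is definable in $t$. By (14), it suffices to show that it tends to zero.

If it does not, there is a definable curve $x(t)\in B$, of class $C^1$ for small $t>0$, with $v(x(t))=t$ and $R(x(t))$ bounded away from zero. Put
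$$p\triangleq1-\vartheta/2,\qquad d(t)\triangleq-p\,t\,x'(t).$$
Applying (14) to the coordinates of $x(t)-x(0^+)$ shows that $d(t)\to0$.

Let $\phi=G_j\circ x$. If $\phi$ vanishes near $0$, so does $G_j+\nabla G_j^Td$. Otherwise
$$G_j+\nabla G_j^Td=\phi-pt\phi'=(1-pk+o(1))\phi .$$
If $k>1$, this is $o(t)$. If $k\le1$ and $A<0$, it is negative. If $k\le1$ and $A>0$, then $G_j$ is a component of $g$. In that case $\phi\le t$ forces $k=1$ and $A\le1$, so the value is at most $(\vartheta/2+o(1))t$.

Thus $x+d$ violates the inequalities defining $K$ by $o(t)$. By Hoffman's bound [14], the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. So a correction of size $o(t)$ brings $x+d$ into $K$, and it keeps the linearized $g_i$ below $\vartheta t$. Hence $R(x(t))\to0$, a contradiction. ∎

This lemma fails for the curved set in (4).

**Lemma 7.** *Fix a positive integer $N$. For $0<\eta<1/2$, let $Z_\eta$ be the set of $x\in B$ for which some $\mu\ge0$ with $\|\mu\|_\infty\le\eta^{-N}$ satisfies*
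$$\|\nabla f(x)+\nabla G(x)\mu\|+\sum_j\mu_j|G_j(x)|\le\eta .$$
*There is a finite set $\Sigma\subset\mathbb R$ such that every neighborhood of $\Sigma$ contains $f(Z_\eta)$ for all small $\eta$.*

*Proof.* For $y\in f(Z_\eta)$, select a pair $(x,\mu)$ as in the statement with $f(x)=y$, definably in $(\eta,y)$. Each set $f(Z_\eta)$ splits into a uniformly bounded number of points and intervals on which all coordinates of $(x,\mu)$ are $C^1$ and monotone in $y$.

On such an interval, put $\mathcal L(y)\triangleq f(x)+\mu^TG(x)$. Then $|\mathcal L(y)-y|\le\eta$. Since $(\eta+\mu_j)|G_j|\le C\eta$,
$$|\mathcal L'|\le\eta\|x'\|+\sum_j|G_j||\mu_j'|\le\eta\|x'\|+C\eta\sum_j\big|\big(\log(\eta+\mu_j)\big)'\big| .$$
Integrating and using monotonicity, we find that the interval has length $O(\eta\log(1/\eta))$.

For small $\eta$, the endpoints of the components of $f(Z_\eta)$ are finitely many bounded definable functions of $\eta$. They have limits as $\eta\downarrow0$, and we take $\Sigma$ to be the set of these limits. ∎

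**Theorem 3.** *Let $K$ be polyhedral, and let $f$ and $g$ be semialgebraic or real analytic near $K$. Consider a bounded sequence generated by (1) and (2), with directions from (P$_x$). Then every limit point is generalized stationary.*

*Proof.* Take $B$ containing the iterates. By Lemma 2, $v(x^\nu)$ converges, and if its limit is positive, all limit points are ES. So assume that $v(x^\nu)\to0$. We first show that $f(x^\nu)$ converges.

Call an iterate $x$ *exceptional* if $\tilde f(d(x);x)>0$. At any other iterate, $\nabla f^Td\le-\frac c2\|d\|^2$, so $f$ does not increase once $\gamma^\nu$ is small.

An exceptional iterate has $v>0$, since otherwise $d=0$ would be feasible for (P$_x$). Consider a late one. Let $\xi$ be a vector of multipliers of the linearized constraints, and take $\hat d$ from Lemma 6. Since $\kappa\ge2\vartheta v$, the vector $\hat d$ satisfies these constraints with slack at least $\vartheta v$. Strong convexity of the Lagrangian gives
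$$\tfrac c2\|d-\hat d\|^2+\vartheta v\|\xi\|_1\le\tilde f(\hat d;x)-\tilde f(d;x)\le Cv^\alpha .$$
Thus $\|d\|=O(v^{\alpha/2})$ and $\|\xi\|_1=O(v^{\alpha-1})$. In particular, the bound $\beta$ is inactive.

By Carathéodory's theorem, the multipliers $\zeta$ of $\ell(x+d)\le0$ can be supported on linearly independent rows. Then $\|\zeta\|\le C(1+\|\xi\|)$. With $\mu=(\xi,\zeta)$, the optimality conditions of (P$_x$) yield
$$\nabla f+\nabla G\mu=-Hd,\qquad \mu^TG=\kappa\|\xi\|_1+(\nabla f+Hd)^Td=O(v^{\alpha/2}).$$
The positive terms $\mu_jG_j$ add up to at most $v\|\xi\|_1=O(v^\alpha)$. Hence $\sum_j\mu_j|G_j|=O(v^{\alpha/2})$ as well.

Fix $N\ge3/\alpha$. We have shown that each late exceptional iterate lies in $Z_\eta$ with $\eta=v^{\alpha/3}$. By Lemma 7, the values of $f$ at exceptional iterates can accumulate only in the finite set $\Sigma$. The first part of Lemma 1 shows that $f(x^\nu)$ converges.

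Suppose now that a limit point $\hat x$ is nonstationary. It is feasible and satisfies the eMFCQ, so $d$ is continuous at $\hat x$. Also $d(\hat x)\ne0$, for otherwise the optimality conditions of the subproblem would make $\hat x$ a KKT point. Since $0$ is feasible for that subproblem, $\nabla f(\hat x)^Td(\hat x)<0$. The second part of Lemma 1, with $V=f$, gives a contradiction. ∎

**Remark 3.** In (4), move the convex constraint $w^2-t\le0$ from $K$ to $g$, and let $(w,t)$ range over $[-1,1]\times[0,1]$. The objective and the feasible set are unchanged, but Theorem 3 now applies. For this problem, keeping a convex constraint exactly in the subproblem makes every DSM started in $\Omega$ fail, while linearizing it makes every limit point generalized stationary.

Table 1 collects the three results.

**Table 1.** Limit points of bounded runs based on (P$_x$). The negative entries are for $H=cI$ and an open set of starting points.

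| $K$ | $f,\ g$ | Stepsizes | All generalized stationary? |
|---|---|---|---|
| polyhedral | semialgebraic or analytic | any diminishing rule | yes (Theorem 3) |
| box | $C^\infty$ | any diminishing rule in $(0,1)$ | no, on problem (9) |
| rectangle × parabolic region | polynomial, $m=1$ | any sequence in $(0,1]$ | no, on problem (4) |
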